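# Precise Queries, Shorter Codes: Trading Memory for Query Precision in Near Neighbor Search with Linear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Many retrieval systems store a short integer code for each point, rank the points by an inner product with an encoded query, and check a shortlist exactly. Min et al. showed that on $\Delta$-weakly separable data, a single data-independent code of length $k$ solves $c$-approximate search over $n$ points with failure probability $\delta$ whenever $k\ge F\ln(2n/\delta)/(1-1/c)^2$, where $F=O(1/\Delta)$. We ask how small $F$ can be when stored entries have $a$ bits and query entries have $b$ bits, with $a\le b\le L=\ln(1/\Delta)$. We construct a code with $F=O(L^2/(ab))$. We also prove that, for small $\Delta$ and in high dimension, every guarantee of this form has
$$F=\Omega\left(\frac{L^2}{(a+\log L)(b+\log L)}\right),$$
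however the two encoders are designed. The bounds match up to a constant factor once $a\ge\log L$. In that range, the optimal memory is inversely proportional to the precision of the query.

## 1. Introduction

Similarity search over a large collection usually has two stages. A fast scan over compact codes selects candidates, and exact distances are then computed for those candidates. Min et al. [14] analyzed such a scheme, *Compact Projection* (CP), which stores signs of random projections and ranks by Hamming distance. If no ball of radius $\Delta$ holds many more points than the shortlist, then
$$k=O\left(\frac1\Delta\cdot\frac{\ln(2n/\delta)}{(1-1/c)^2}\right)\tag{1}$$
bits per point suffice.

CP compresses the query as coarsely as the database. This is unnecessary, because the query is never stored. Asymmetric distances [5, 7] keep it at higher precision, and fast implementations round the query or its lookup tables to short integers [2, 6]. In these methods the scan is essentially an inner product between a coarse stored vector and a finer query vector.

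Existing theory says little about how much memory the finer query saves. Communication lower bounds allow any decoder, so they do not see the cost of a linear scan. Dimension lower bounds count coordinates, so they do not distinguish precision spent on the database from precision spent on the query.

In this paper we determine how far the factor $1/\Delta$ in (1) can be reduced by data-independent codes of this kind. Suppose stored entries have $a$ bits and query entries have $b$ bits, where $a\le b\le L=\ln(1/\Delta)$. Then the best factor is $L^2/(ab)$. This holds up to a constant when $a\ge\log L$, and up to $O(\log^2L)$ otherwise.

The product $kab$ is, up to a constant, the number of one-bit multiplications in a schoolbook evaluation of the score. Precision can therefore be moved between database and query to save memory, but the optimal value of this product stays essentially fixed.

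The lower bound is the main contribution. It shows that a code which ranks accurately at many scales lets many messages be recovered from a *sum* of stored codes. A sum of small integer vectors has little entropy, so the code must be long.

## 2. Problem Statement and Algorithm

The database is a list $X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$ of unit vectors in $\mathbb R^d$, with repetitions allowed. Queries are also unit vectors. A *$c$-approximate near neighbor* ($c$-NN) of $\boldsymbol q$ is a database point within distance $c\min_i\|\boldsymbol q-\boldsymbol x_i\|$ of $\boldsymbol q$. We write $L=\ln(1/\Delta)$ and $\log=\log_2$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 1** (Weak separability, after [14]). $X$ is *$(\Delta,T)$-separable* if every closed ball of radius $\Delta$ contains at most $T$ of its entries.

The definition in [14] uses angles and $T=O(n^l)$. On the sphere, angle and distance differ by a factor of at most $\pi/2$.

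**Definition 2** (Code). An *$(a,b)$-code of length $k$* is a random pair of measurable maps $h,g:\mathbb S^{d-1}\to\mathbb Z^k$ with $\|h\|_\infty\le2^a$ and $\|g\|_\infty\le2^b$. Unless stated otherwise, it is independent of the database. Its *score* is
$$S(\boldsymbol q,\boldsymbol x)=\langle g(\boldsymbol q),h(\boldsymbol x)\rangle .$$

The two maps may be nonlinear, and their coordinates may be dependent. Terms that depend only on the query do not affect the ranking. Hence the definition includes Hamming ranking ($a=b=1$) and Hamming ranking with query-dependent $b$-bit weights ($a=1$). By one-hot encoding, it also includes sums of $b$-bit lookup table entries over a constant-size alphabet, at a constant factor in length.

**Problem 1.** *Find a code such that, for every $(\Delta,T)$-separable database of size $n$ and every query, Algorithm 2 returns a $c$-NN with probability at least $1-\delta$.*

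Our construction adds random Fourier features [17] of increasing wavelength and amplitude. It groups them into blocks of $a$ and rounds each block with a dither [9]. The large weights of the coarse blocks appear only in the query. For integers $1\le a\le b\le L$, put
$$I=\left\lfloor\frac{a+b}{2a}\right\rfloor,\qquad J=Ia,\qquad m=\frac{9L}{b}.$$
Then $b/3\le J\le b$, $m\ge9$ and $mJ\ge L+2$.

---
**Algorithm 1** Code Generation

Concatenate $P=\lfloor k/(4I)\rfloor$ independent repetitions of the following steps, and pad with zeros to length $k$.

1. Independently draw $\boldsymbol z\sim\mathcal N(0,\mathrm{Id})$, phases $\varphi_j$ uniform on $[0,2\pi)$, and $\tau,\theta_i,\theta_i'$ uniform on $[0,1)$. Here $0\le j<J$ and $0\le i<I$.
2. Set $w_j=\Delta e^{m(j+\tau)}$ and
$$f_i(\boldsymbol x)=\theta_i+\sum_{s=0}^{a-1}2^s\cos\left(\frac{\langle\boldsymbol z,\boldsymbol x\rangle}{w_{ia+s}}+\varphi_{ia+s}\right),\qquad y_i(\boldsymbol x)=\lfloor f_i(\boldsymbol x)\rfloor .$$
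3. For each $i$, write $y=y_i(\boldsymbol x)$ and $y^2=2^ay'+y''$ with $0\le y''<2^a$. Append $(y',y'',y,y)$ to $h(\boldsymbol x)$.
4. For each $i$, set $R_i=\lfloor4^{ia}(1-2f_i(\boldsymbol q))+\theta_i'\rfloor$. Append $(2^a4^{ia},\,4^{ia},\,\lfloor R_i/2\rfloor,\,\lceil R_i/2\rceil)$ to $g(\boldsymbol q)$.

---
**Algorithm 2** Query Procedure

1. Compute $S(\boldsymbol q,\boldsymbol x_i)$ for all $i$.
2. Keep the $T$ entries of smallest score, breaking ties in favor of smaller indices.
3. Return the kept entry closest to $\boldsymbol q$.

---

Algorithm 1 produces an $(a,b)$-code, because $|y|<2^a$, $|R_i|\le2^{a+1}4^{ia}$ and $(2I-1)a\le b$. Block $i$ contributes $4^{ia}y^2+R_iy$ to the score.

## 3. Correctness and Optimality

The construction orders two points correctly whenever their distances from the query differ by a factor $c$ and the larger is at least $\Delta$.

**Lemma 1.** *Let $1\le a\le b\le L$ and $c>1$. If $\|\boldsymbol q-\boldsymbol x'\|\ge\max\{\Delta,\,c\|\boldsymbol q-\boldsymbol x\|\}$, then Algorithm 1 satisfies*
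$$\mathbb P[S(\boldsymbol q,\boldsymbol x')\le S(\boldsymbol q,\boldsymbol x)]\le2\exp\left(-\frac{P(1-1/c)^2}{Cm^2}\right).$$

The proof is in the appendix.

**Theorem 1** (Upper bound). *Let $1\le a\le b\le L$. Algorithm 1 solves Problem 1 for all $c>1$, $1\le T\le n$ and $0<\delta<1$ such that*
$$k\ge C\,\frac{L^2}{ab}\cdot\frac{\ln(2n/\delta)}{(1-1/c)^2}.$$

*Proof.* The hypothesis gives $k\ge4I$. Hence $P\ge ka/(8b)$ and $P/m^2\ge kab/(648L^2)$.

Let $\boldsymbol x^*$ be a nearest neighbor, at distance $r$. By Lemma 1 and a union bound, with probability at least $1-\delta$ every point farther than $\max\{\Delta,cr\}$ has a larger score than $\boldsymbol x^*$. Suppose this holds and $\boldsymbol x^*$ is not kept. Then all $T$ kept entries lie within distance $\max\{\Delta,cr\}$. If $cr<\Delta$, these entries and $\boldsymbol x^*$ violate separability. Otherwise each of them is a $c$-NN. □

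**Corollary 1.** *For fixed $c$ and $\delta$, binary stored codes with $b$-bit queries, $b\le L$, achieve*

- *Index space: $O(nL^2b^{-1}\log n)$ bits, excluding the random parameters.*
- *Query: $O((n+d)L^2b^{-1}\log n+dT)$ operations.*

*Proof.* Take $a=1$ and write each stored entry as the difference of two bits. Encoding a query takes $O(dk)$ operations, counting a cosine as one. Scanning takes $O(nk)$ and verification takes $O(dT)$. □

In both (1) and Theorem 1, the code does not depend on $c,n,T$ or $\delta$. The next definition describes guarantees of this form.

**Definition 3.** A factor $F$ is *achievable* for $(\Delta,a,b)$ if, for all $k$ and $d$, some $(a,b)$-code of length $k$ solves Problem 1 for all $c,n,T,\delta$ with
$$k\ge F\,\frac{\ln(2n/\delta)}{(1-1/c)^2}.$$

**Theorem 2** (Lower bound). *Let $L$ be sufficiently large and $1\le a\le b\le L$. Every achievable factor satisfies*
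$$F\ge\frac{L^2}{C(a+\log L)(b+\log L)}.$$
*In particular, the optimal factor is $\Theta(L^2/(ab))$ when $\log L\le a\le b\le L$.*

The same bound holds if Algorithm 2 keeps $\lambda T$ candidates for a fixed integer $\lambda$, with $C$ depending on $\lambda$.

The dependence on $\Delta$ and $c$ persists for codes that are tuned to one setting and trained on the data. Call a code *$s$-bit trained* if it is selected, after seeing the database but not the query, from a family of at most $2^s$ pairs $(h,g)$. The family may be random but is independent of the database.

**Theorem 3** (Tuned and trained codes). *Let $1<c\le2$, and let $H=\lfloor\ln(1/(4\Delta))/(2\ln c)\rfloor$ be sufficiently large. Suppose that*
$$1\le a\le b\le\frac H{\log^2H},\qquad\delta\le H^{-5},\qquad n\ge(s+1)TH^{14},\qquad d\ge\frac{C\ln n}{\ln^2c}.$$
*Every $s$-bit trained $(a,b)$-code that solves Problem 1 for these parameters has*
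$$k\ge\frac{H^2}{C(a+\log H)(b+\log H)}.$$

Both lower bounds are proved in the appendix. In outline, and ignoring logarithms, the argument has three parts.

1. A score of about $b$ bits must distinguish $H$ distance scales. So there are about $b$ windows of scales in which its rise is about $H/b$ times its noise.
2. In each window, about $(H/b)^2$ stored codes can be added together while a query can still detect one of them.
3. All windows can use the same sum at once, because the noise from finer windows consists of orthogonal martingale increments.

The sum therefore carries about $H^2/b$ bits, while its entropy is only about $ka$.

## 4. Comparison with Previous Results

In this section $\epsilon=1-1/c$ is small and $\delta=1/\mathrm{poly}(n)$.

**Binary embeddings.** CP uses $O(\epsilon^{-2}\Delta^{-1}\log n)$ bits. Leroux and Rademacher [13] compose several layers of sign projections. For sufficiently small $\epsilon$, they recover distances from Hamming distances with $O(\epsilon^{-2}L^{2\log(\pi/\sqrt2)}\log n)$ bits, an exponent of about $2.30$. They ask whether this exponent can be lowered.

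For ranking with separate query and database encoders, Theorem 1 gives exponent $2$ with plain Hamming distance. To see this, take $a=b=1$, write each entry as half a sum of four signs, and expand the products. Theorem 2 rules out every smaller exponent in the sense of Definition 3.

**Unrestricted decoders.** The sketches of Kushilevitz, Ostrovsky and Rabani [12] use $O(\epsilon^{-2}L\log n)$ bits per point. Molinaro, Woodruff and Yaroslavtsev [15], building on [11], prove a matching lower bound for estimating all query-to-database distances. Indyk and Wagner [10] nearly remove the dependence on $\Delta$ for near neighbor search by compressing the database jointly. The decoders in [10, 12] are not a single linear scan. Theorem 2 shows that such a scan can reach the factor $O(L)$ with binary codes only if $b=\Omega(L/\log L)$.

**Dimension bounds.** Alon's rank argument [1] bounds the dimension of approximate embeddings. Yi, Caramanis and Price [19] prove an analogue for Hamming embeddings with additive error.

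Theorem 2 cannot follow from dimension or unrestricted communication bounds alone. By Theorem 1 with $a=b$, an argument using only the dimension and the range of the scores cannot give more than order $L^2/b^2$. By Theorem 1 with $b=\lfloor L\rfloor$, an argument valid for all decoders cannot give more than order $L$. For $a=1$ and $b\approx\sqrt L$, both stop at $L$. The true factor is $L^{3/2}$, up to $O(\log L)$.

**Asymmetric hashing.** Neyshabur et al. [16] exhibit particular point sets for which two binary maps need exponentially fewer bits than one. Our bounds concern worst-case data. There, constant-precision queries leave a nearly quadratic dependence on $L$, even with two maps.

**Techniques.** Adding features across scales is familiar from snowflake embeddings [3, 8]. Revealing the coarser scales before decoding the next follows augmented indexing arguments such as [11]. Bounding transmitted information by the entropy of an integer sum is the standard converse for the multi-user adder channel [4]. To our knowledge, the reduction from ranking to this channel, with one sum shared by all scales, is new.

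## 5. Discussion

For guarantees of the form proved for CP, the optimal memory per point scales as $\ln^2(1/\Delta)/b$ in the range $a\le b\le\ln(1/\Delta)$, up to powers of $\log\log(1/\Delta)$. Here $b$ measures the dynamic range of a fixed-point query. Floating-point queries correspond to large $b$, and per-point floating-point scale factors lie outside the model.

Three questions remain open. First, the proof of Theorem 2 uses the guarantee at small $n$, and Theorem 3 has no factor $\log n$. We have not shown that this factor multiplies the bound for a code tuned to one large $n$. Second, both lower bounds use failure probabilities polynomially small in the number of scales, so a guarantee only at constant $\delta$ might be cheaper. Third, for $a<\log L$ our bounds differ by up to $O(\log^2L)$.

## Appendix: Proofs and Derivations

We use Bernstein's inequality in the following form [18, Section 2.8].

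**Lemma 2.** *If $X_1,\dots,X_P$ are iid and $\mathbb Ee^{|X_1|/K}\le2$, then for $0\le t\le1$,*
$$\mathbb P\Big[\Big|\tfrac1P\textstyle\sum_iX_i-\mathbb EX_1\Big|\ge tK\Big]\le2e^{-Pt^2/C}.$$

### Proof of Lemma 1

Write $r=\|\boldsymbol q-\boldsymbol x\|$, $r'=\|\boldsymbol q-\boldsymbol x'\|\in[\Delta,2]$ and $\epsilon=1-1/c$. Put $j^*=\lfloor\ln(r'/\Delta)/m\rfloor$ and $K=4^{j^*}$.

Let $Z(\boldsymbol x)$ be the contribution of one repetition to $S(\boldsymbol q,\boldsymbol x)-S(\boldsymbol q,\boldsymbol q)$. With $e_i=R_i-4^{ia}(1-2f_i(\boldsymbol q))$, completing the square gives
$$Z(\boldsymbol x)=\sum_iA_i+\sum_ie_i\,\big(y_i(\boldsymbol x)-y_i(\boldsymbol q)\big),$$
where
$$A_i=4^{ia}\Big[\big(y_i(\boldsymbol x)+\tfrac12-f_i(\boldsymbol q)\big)^2-\big(y_i(\boldsymbol q)+\tfrac12-f_i(\boldsymbol q)\big)^2\Big].$$

*The mean.* We have $|e_i|\le1$, and $e_i$ has mean zero over $\theta_i'$. The difference $t_i=f_i(\boldsymbol x)-f_i(\boldsymbol q)$ does not depend on $\theta_i$. At any fixed point, $y_i+\frac12-f_i$ is uniform on $(-\frac12,\frac12]$ as $\theta_i$ varies. Hence $A_i$ has mean $4^{ia}t_i^2$ over $\theta_i$. Averaging over the independent phases and then over $\boldsymbol z$ gives
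$$\mathbb EZ(\boldsymbol x)=\mathbb E_\tau\sum_{j<J}4^j\big(1-e^{-r^2/(2w_j^2)}\big).$$

Every term increases with $r$. Since $mJ\ge L+2$, with probability $1/m$ some $w_j$ lies in $[r',er']$. For that index we have $j\ge j^*$ and
$$e^{-r^2/(2w_j^2)}-e^{-r'^2/(2w_j^2)}\ge e^{-1/2}\,\frac{r'^2-r^2}{2w_j^2}\ge\frac\epsilon{25}.$$
Therefore
$$\mathbb E[Z(\boldsymbol x')-Z(\boldsymbol x)]\ge\frac{\epsilon K}{25m}.\tag{2}$$

*The tails.* If $y_i(\boldsymbol x)=y_i(\boldsymbol q)$, then $A_i=0$. Otherwise $f_i(\boldsymbol q)$ is within $|t_i|$ of an integer. In both cases,
$$0\le4^{-ia}A_i\le(\tfrac12+|t_i|)^2-(\tfrac12-|t_i|)_+^2\le2|t_i|+t_i^2 .$$

Let $\xi_j=\min\{2,\,|\langle\boldsymbol z,\boldsymbol x-\boldsymbol q\rangle|/w_j\}$ and $\Xi=\sum_j4^j\xi_j$. Then $|t_i|\le\sum_s2^s\xi_{ia+s}$. Squaring, and bounding the $\xi$ of smaller index in each product by $2$, gives $t_i^2\le8\sum_s4^s\xi_{ia+s}$. Thus
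$$\sum_iA_i\le10\,\Xi,\qquad\sum_i|t_i|\le\Xi .$$

Condition on $\boldsymbol z$, $\tau$ and the phases. The variables $|y_i(\boldsymbol x)-y_i(\boldsymbol q)|$ are then independent, and each is an unbiased rounding of $|t_i|$ to a neighboring integer. For $0\le\alpha\le1$, its moment generating function at $\alpha$ is at most $e^{2\alpha|t_i|}$. It follows that $\mathbb Ee^{\alpha|Z(\boldsymbol x)|}\le\mathbb Ee^{12\alpha\Xi}$.

For $j>j^*$ we have $r/w_j\le r'/w_j\le8^{j^*+1-j}$. Summing two geometric series gives $\Xi\le K(3+8|\zeta|)$, where $\zeta$ is standard normal. Hence $\mathbb Ee^{|Z(\boldsymbol x)|/(CK)}\le2$.

The same bound holds for $Z(\boldsymbol x')$. By Cauchy–Schwarz it holds for $Z(\boldsymbol x')-Z(\boldsymbol x)$ with $C$ doubled. Lemma 2 and (2) complete the proof. □

### The hard distribution

Let $0<\gamma\le2\ln2$, and let $H$ satisfy $4\Delta e^{\gamma H}\le1$. For $0\le j\le H$ put $r_j=4\Delta e^{\gamma j}$, and define $\nu_j\le\ln2$ by $r_j^2=2(1-e^{-\nu_j})$. Let $d'=\lfloor d/2\rfloor$.

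A *path* is a sequence $(G_0,\dots,G_H)$ of independent centered Gaussian vectors in $\mathbb R^{d'}$ with $G_0+\dots+G_j\sim\mathcal N(0,\nu_j\mathrm{Id})$. With $G=\sum_jG_j$, the path determines the unit vector
$$d'^{-1/2}\big(\cos G(t),\,\sin G(t)\big)_{t\le d'},$$
padded with a zero if $d$ is odd. We apply $g$, $h$ and distances to paths through this vector.

A *$j$-copy* of a path redraws $G_0,\dots,G_j$ and keeps the other vectors. Being a $j$-copy is a symmetric relation in distribution, and independent paths are $H$-copies of each other.

**Lemma 3.** *The distance between a path and a $j$-copy lies in $(r_je^{-\gamma/4},r_je^{\gamma/4})$, except with probability at most $2e^{-\gamma^2d/C}$.*

*Proof.* Half the squared distance is the average of $d'$ iid variables $1-\cos\zeta\le\zeta^2/2$, where $\zeta\sim\mathcal N(0,2\nu_j)$. Their mean is $1-e^{-\nu_j}\ge\nu_j/2$. Lemma 2 with $K=3\nu_j$ and $t=\gamma/24$ bounds the relative error of this average by $\gamma/4$, which suffices. □

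For $i<j$, an *$(i,j)$-triple* consists of a random path $\boldsymbol q$, an $i$-copy $\boldsymbol x$ and a $j$-copy $\boldsymbol x'$, drawn independently given $\boldsymbol q$. Then $\boldsymbol x'$ is also a $j$-copy of $\boldsymbol x$. If Lemma 3 holds for all three pairs, we have
$$\|\boldsymbol q-\boldsymbol x'\|>e^{(j-i)\gamma/2}\|\boldsymbol q-\boldsymbol x\|,\qquad\|\boldsymbol x-\boldsymbol x'\|>2\Delta.\tag{3}$$

Both lower bounds reduce to the following statement.

**Proposition 1.** *Let $H$ be sufficiently large and $1\le a\le b\le H/\log^2H$. Suppose that a random $(a,b)$-code and an independent $(i,j)$-triple satisfy*
$$\mathbb P[S(\boldsymbol q,\boldsymbol x')\le S(\boldsymbol q,\boldsymbol x)]\le2^{-(j-i)}+2H^{-5}\tag{4}$$
*for all $0\le i<j\le H$. Then $k(a+\log H)(b+\log H)\ge H^2/C$.*

### Proof of Proposition 1

We may assume $k\le H^2$. Put
$$U=\lceil5\log H\rceil,\qquad B=2b+2+\lceil2\log H\rceil .$$
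Any two scores differ by less than $2^B$. For large $H$, we also have $H/(10B)\ge8U$.

**Step 1: Calibrating the scores.** Let $\boldsymbol q$ be a random path, and let $S_j$ be the score of a $j$-copy against $\boldsymbol q$. Let $\mu_j$ be the smallest median of $S_j$ given the code and $\boldsymbol q$. Put $\phi_j=\max_{i\le j}\mu_i$. These are nondecreasing integers determined by the code and $\boldsymbol q$.

An independent copy scores at most its median with conditional probability at least $1/2$, and likewise at least its median. So (4) bounds both $\mathbb P[S_j\ge\mu_{j+u}]$ and $\mathbb P[S_j\le\mu_{j-u}]$ by $2\cdot2^{-u}+4H^{-5}$. Using a union bound for the second inequality, we get
$$\mathbb P[S_j\ge\phi_{j+u}],\ \ \mathbb P[S_j\le\phi_{j-u}]\ \le\ 4\cdot2^{-u}+4H^{-4}\tag{5}$$
whenever $u\ge1$ and the indices lie in $[0,H]$.

For $U\le j\le H-U$, let $\tilde S_j$ be $S_j$ clipped to $[\phi_{j-U},\phi_{j+U}]$. Let $\sigma_j^2$ be its variance given the code and $\boldsymbol q$. Let $E_j$ be the least $u\in\{1,\dots,U\}$ with $\phi_{j-u}\le\tilde S_j\le\phi_{j+u}$. By (5), $\mathbb EE_j^6\le C$. Define
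$$\Gamma_j=\sum_{u=1}^U\frac{\phi_{j+u}-\phi_{j-u}}{u^3}.$$
Then $|\tilde S_j-\phi_j|\le E_j^3\Gamma_j$. Markov's inequality, applied to the conditional mean of $E_j^6$, gives an absolute constant $C_1$ with
$$\mathbb P[\sigma_j>C_1\Gamma_j]\le1/20.\tag{6}$$

**Step 2: Finding windows with little noise.** For a power of two $\ell\in[H/(2B),12H]$ and $U\le j\le H-U$, put
$$D_{j,\ell}=\phi_{j-U}-\phi_{(j-\ell)_++U}.$$
Call $j$ *$\ell$-good* for the code and $\boldsymbol q$ if
$$D_{j,\ell}>0\qquad\text{and}\qquad\sigma_j\le C_2D_{j,\ell}/\ell,$$
where $C_2=384C_1$. Let $N_\ell$ be the expected number of $\ell$-good levels. We claim that some $\ell$ satisfies
$$\ell N_\ell\ge\frac{H^2}{32B}.\tag{7}$$

If $\phi_{2U}=\phi_U$, then $S_{2U}\le\phi_U$ with conditional probability at least $1/2$. So (5) shows that $\phi_{2U}>\phi_U$ with probability at least $0.99$. Assume this event.

For $0\le p<B$, let $\mathcal I_p$ be the interval of levels $j$ with $2^p\le\phi_j-\phi_U<2^{p+1}$. Let $n_p$ be its size, with $n_{-1}=0$. These intervals contain between $0.9H$ and $H$ levels in total.

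Discard the intervals with $n_p<H/(10B)$, which contain at most $H/10$ levels. Also discard those with $n_p<n_{p-1}/4$, which contain at most $H/4$. At least $H/2$ levels remain.

Fix a remaining interval $\mathcal I_p$, and let $\ell$ be the power of two in $[6n_p,12n_p)$. Call $j$ *interior* if $j\pm U\in\mathcal I_p$. Since $n_p\ge8U$, at least $3n_p/4$ levels are interior.

Let $j$ be interior. If $j\le\ell$, then $D_{j,\ell}\ge2^p$. Otherwise $j-\ell+U\le j-n_p-n_{p-1}$, so $\phi_{j-\ell+U}-\phi_U<2^{p-1}$. For $p=0$ this uses integrality. In both cases $D_{j,\ell}\ge2^{p-1}$.

The increments of $\phi$ inside $\mathcal I_p$ total less than $2^p$. Each is counted at most $2u$ times when $\phi_{j+u}-\phi_{j-u}$ is summed over interior $j$. Hence
$$\sum_{j\text{ interior}}\Gamma_j\le2^p\sum_{u\ge1}\frac2{u^2}\le4\cdot2^p .$$
It follows that at least $n_p/2$ interior levels satisfy
$$\Gamma_j\le16\cdot2^p/n_p\le384\,D_{j,\ell}/\ell .$$

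Summing over the remaining intervals and using (6),
$$\sum_\ell N_\ell\ge0.99\cdot\frac H4-\frac H{20}\ge\frac H8 .$$
Since $\sum_\ell1/\ell\le4B/H$, claim (7) follows.

**Step 3: Placing many bits in one sum.** Fix $\ell$ as in (7). Choose a residue class modulo $\ell$ whose members $j_1<\dots<j_V$ in $[1,H]$ include at least $N_\ell/\ell$ good levels in expectation. Put $j_0=0$, so that $j_{v-1}=(j_v-\ell)_+$. Let
$$M=\left\lfloor\frac{\ell^2}{160\,C_2^2}\right\rfloor .$$
For large $H$ we have $M\ge\ell^2/C$. Since $V\ell\le13H$, we also have $V^2M=O(H^2)$.

Draw a path, called the *spine*. For each window $v\le V$, create $M$ *users* $(v,t)$. Given the spine, the users are independent, and each has:

- a *probe* $\boldsymbol q_{vt}$, which is a $j_v$-copy of the spine;
- an independent fair bit $\beta_{vt}$;
- a *carrier*, equal to the probe if $\beta_{vt}=1$ and to a fresh $j_v$-copy of the spine otherwise;
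- $V$ *points*, which are independent $j_{v-1}$-copies of the carrier.

Let $W$ be the sum of $h$ over all $V^2M$ points. Each coordinate of $W$ takes $O(2^aH^2)$ integer values, so $W$ has entropy at most $Ck(a+\log H)$.

Let $\Theta$ consist of the code, the spine and all probes. Let $X_v$ consist of the bits, carriers and points of window $v$. Given $\Theta$ and $X_{>v}$, the bits of window $v$ are independent and fair. The chain rule for mutual information $\mathsf I$ therefore gives
$$Ck(a+\log H)\ \ge\ \sum_v\mathsf I(W;X_v\mid\Theta,X_{>v})\ \ge\ \sum_{v,t}\mathsf I(W;\beta_{vt}\mid\Theta,X_{>v}).\tag{8}$$

**Step 4: Recovering the bits.** Fix a user $(v,t)$, and write $\boldsymbol q=\boldsymbol q_{vt}$ and $j=j_v$. The quantities $\phi$, $\sigma_j$ and $D=D_{j,\ell}$ now refer to this probe. Let $\mathcal G$ be the event that $j$ is $\ell$-good, and let $\rho_v=\mathbb P[\mathcal G]$. Then $\sum_v\rho_v\ge N_\ell/\ell$.

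Let $\chi(\boldsymbol x)$ be $S(\boldsymbol q,\boldsymbol x)$ clipped to $[\phi_{j-U},\phi_{j+U}]$. (If $j$ is outside $[U,H-U]$, then $\rho_v=0$ and (11) below is trivial.) For $0\le i\le v$, let $\chi_i$ be the mean of $\chi$ over $j_i$-copies of the spine. It is determined by $\Theta$.

Given the code and $\boldsymbol q$, the spine is a $j$-copy of $\boldsymbol q$. Hence $\chi_v,\chi_{v-1},\dots,\chi_0$ are successive conditional expectations of $\chi(\text{spine})$. Write $\mathbb E'$ for expectation given the code and $\boldsymbol q$. Orthogonality of martingale increments gives
$$\sum_{i=1}^v\mathbb E'(\chi_{i-1}-\chi_i)^2\le\sigma_j^2.\tag{9}$$

For each user $(i,t')\ne(v,t)$ with $i\le v$, let $Y_{it'}$ be the average of $\chi$ over its $V$ points, minus $\chi_i$. Given the code, $\boldsymbol q$ and the spine, these variables are independent and centered. This is because we average over the other probes, so each carrier is a fresh $j_i$-copy of the spine.

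Split $Y_{it'}$ into the fluctuation of the carrier's conditional mean and the sampling error of its points. The first part has the same law as $\chi_{i-1}-\chi_i$. The second is orthogonal to it and has second moment at most $\sigma_j^2/V$. By (9), the total noise $Y=\sum Y_{it'}$ satisfies
$$\mathbb E'Y^2\le M\sum_{i=1}^v\Big(\mathbb E'(\chi_{i-1}-\chi_i)^2+\frac{\sigma_j^2}V\Big)\le2M\sigma_j^2 .$$
On $\mathcal G$ this is at most $D^2/80$. By Chebyshev's inequality,
$$\mathbb P\big[\mathcal G\text{ and }|Y|\ge D/2\big]\le\rho_v/20.\tag{10}$$

Every point in a window $i\le v$ is marginally a $j$-copy of $\boldsymbol q$, with one exception. When $\beta_{vt}=1$, the points of user $(v,t)$ are $j_{v-1}$-copies of $\boldsymbol q$. Apply (5) with $u=U$ and take a union bound over the $O(H^2)$ points. Except with probability $O(H^{-2})$:

- clipping changes no score of another user in these windows;
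- if $\beta_{vt}=0$, all points of user $(v,t)$ score at least $\phi_{j-U}$;
- if $\beta_{vt}=1$, they all score at most $\phi_{j_{v-1}+U}=\phi_{j-U}-D$.

A decoder that knows $W$, $\Theta$ and $X_{>v}$ now proceeds as follows. It subtracts from $W$ the codes of the points in windows above $v$, takes the inner product with $g(\boldsymbol q)$, and divides by $V$. It then subtracts $\chi_i$ once for every other user in each window $i\le v$.

On the event above, the result equals $Y$ plus the average score of the points of user $(v,t)$. This is where linearity of the score is used. The decoder outputs $1$ exactly when the result is below $\phi_{j-U}-D/2$. By (10),
$$\mathbb P[\mathcal G\text{ and the output is wrong}]\le\rho_v/20+O(H^{-2}).$$

The event $\mathcal G$ is determined by $\Theta$, and the binary entropy of $\varepsilon$ is at most $\frac12+2\varepsilon$. Fano's inequality on $\mathcal G$ therefore yields
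$$\mathsf I(W;\beta_{vt}\mid\Theta,X_{>v})\ge\frac{\rho_v}2-\frac{\rho_v}{10}-O(H^{-2}).\tag{11}$$

Sum (11) over the $VM=O(H^2)$ users. By (8) and then (7),
$$Ck(a+\log H)\ \ge\ 0.4\,M\,\frac{N_\ell}\ell-O(1)\ \ge\ \frac{H^2}{CB}.$$
Since $B=O(b+\log H)$, the proposition follows. □

### Proof of Theorem 2

Let $F$ be achievable. Take
$$H=\lceil L^2\rceil,\qquad\gamma=\frac{L-\ln4}H,\qquad U=\lceil5\log H\rceil,\qquad k=\left\lceil\frac{48F}{\gamma^2}\right\rceil .$$
For large $L$ we have $b\le H/\log^2H$ and $U\gamma\le1$. Choose $d=O(L^2\log L)$ large enough that (3) fails with probability at most $H^{-5}$. Take the code supplied by Definition 3.

For an $(i,j)$-triple, put $u=\min\{j-i,U\}$, $c=e^{u\gamma/2}$ and $\delta=2^{-u}$. Under (3), the database $(\boldsymbol x',\boldsymbol x)$ is $(\Delta,1)$-separable, and $\boldsymbol x$ is its only $c$-NN. Algorithm 2 with $T=1$ thus fails whenever $S(\boldsymbol q,\boldsymbol x')\le S(\boldsymbol q,\boldsymbol x)$.

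We have $1-1/c\ge u\gamma/4$ and $\ln(4/\delta)\le3u^2$, so the guarantee applies at length $k$. The comparison is therefore wrong with probability at most $2^{-u}+H^{-5}$, which implies (4).

Proposition 1 gives $k\ge H^2/(C(a+\log H)(b+\log H))$. For large $L$ this exceeds $2$, so $k\le96F/\gamma^2$. Since $\gamma H=L-\ln4$ and $\log H=O(\log L)$, the bound on $F$ follows.

If Algorithm 2 keeps $\lambda T$ candidates, use $\lambda$ independent $j$-copies in place of $\boldsymbol x'$. By Jensen's inequality, the probability that all of them score at most $S(\boldsymbol q,\boldsymbol x)$ is at least the $\lambda$-th power of the left side of (4). Take $\delta=2^{-\lambda u}$, make the geometric failure probability at most $H^{-5\lambda}$, and increase $k$ by a factor depending only on $\lambda$. Then (4) holds again. □

### Proof of Theorem 3

Take $\gamma=2\ln c$, $\eta=H^{-5}/3$ and $N=(s+1)H^{11}$. For every pair $i<j$, draw $N$ independent $(i,j)$-triples. From each triple, put $T$ copies of $\boldsymbol x'$ and one copy of $\boldsymbol x$ in the database. This uses at most $n$ entries. Fill the rest with independent paths, and list all the points $\boldsymbol x$ last.

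By the assumption on $d$, Lemma 3 holds for all pairs of sampled paths except with probability $\eta$. In that case the database is $(\Delta,T)$-separable, and the only $c$-NN of each query is the point $\boldsymbol x$ of its own triple. A wrong comparison in a triple puts $T$ entries ahead of $\boldsymbol x$, so that query fails. Hence, for each pair $(i,j)$, the trained code gets an expected fraction at most $\delta+\eta$ of the sampled comparisons wrong.

Now fix one member of the family and one pair $(i,j)$. By Hoeffding's inequality, its error probability on a fresh triple exceeds its sample error by more than $\eta$ with probability at most $e^{-2N\eta^2}$. For large $H$,
$$2^sH^2e^{-2N\eta^2}\le\eta .$$
So, except with probability $\eta$, no member of the family has such a deviation for any pair.

The trained code therefore errs on a fresh $(i,j)$-triple with probability at most $\delta+3\eta\le2H^{-5}$. It is a random code satisfying (4), and Proposition 1 gives the result. □
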